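\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lead}{\operatorname{lead}}
\newcommand{\E}{\operatorname{E}}

\title{Bounds on the Cost of $p$-norm Max-Convolution with a Bounded History of Summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max-convolution of two vectors of length $k$ can be read from the standard convolution of their $p$-th powers, but for large $p$ the fast Fourier transform (FFT) loses the small summands. Pfeuffer and Serang proposed to repair this with a number type that remembers its $h$ largest summands. We study an idealization of that number type, with exact coefficients and $p\to\infty$, and prove two unconditional lower bounds. First, every fixed division-free convolution program needs $\Omega(k^2/h)$ multiplications if it must tolerate arbitrary changes to the forgotten summands. With fewer, a constant fraction of its outputs can be wrong at once. Second, when the forgotten summands are simply deleted and $h\le k$, every method with a single layer of multiplications needs $\Omega(k^2/(h\log^2k))$ of them. This holds even if the method is randomized and selects the summands of each operand by an arbitrary rule depending on that operand's own input vector. In that model the bound is tight up to the factor $\log^2k$. Finally, bilinear programs whose multiplications have operands of equal size, such as the blocked FFT, need $\Omega(k^2/\sqrt h)$ multiplications in the first model. For $h\le k$ we construct a program that passes this limit, using $O(k^2/h^{0.502})$ instructions in total, although with a very large constant.
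\end{abstract}

\section{Introduction}

Max-convolution is the basic step of \emph{maximum a posteriori} inference on sums of discrete random variables. For nonnegative vectors $L$ and $R$ indexed by $0,\ldots,k-1$, it is the vector
\[
M[m]=\max_{\ell+r=m}L[\ell]\,R[r]=\lim_{p\to\infty}\bigl((L^p*R^p)[m]\bigr)^{1/p},
\]
where powers are entrywise and $*$ is standard convolution. The first expression takes $\Theta(k^2)$ steps to evaluate directly, whereas the convolution in the second takes $O(k\log k)$ arithmetic operations by FFT.

Earlier work on this contrast is of two kinds. The first seeks to use the FFT despite its loss of small values. \citet{Serang2015} introduced the $p$-norm method, \citet{PS} combined several values of $p$ piecewise, and \citet{BHH} analyzed related smooth approximations of the maximum. Rescaling the inputs gives fast methods whose error is small relative to a convex envelope of the result \citep{vdH,Bui}, and nearly convex instances can be solved quickly and exactly \citep{BC}.

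The second kind of work gives lower bounds. For general algorithms, quadratic hardness has been used as a hypothesis \citep{CMWW}. Unconditional quadratic bounds are known when only the two semiring operations are allowed \citep{JS}, which excludes the FFT from the outset. The result closest to ours is due to \citet{Miller}, who allowed subtraction and showed that strong componentwise stability in floating-point arithmetic forces cubic cost for matrix multiplication. \citet{DDH} develop the underlying model of rounding.

However, these bounds do not cover the direction that \citet{PS} single out in their discussion as the most promising. They suggest storing each number as a short list of summands of very different magnitudes, which they call a history. (The floating-point expansions of \citet{Shewchuk} are similar.) When a large summand cancels, a smaller one is then recovered, so that a single FFT with a single large $p$ might suffice. Miller's argument relies on every operation being able to commit an error relative to its result. With a history of length $h$, a result with at most $h$ summands has no error at all.

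Here we bound what such a history can achieve. For fixed division-free programs under worst-case rounding, it saves at most a factor $O(h)$ in multiplications (Theorem~\ref{thm:fixed}). For bilinear programs this barrier appears as soon as the inputs span $4h+2$ levels of magnitude, whereas one FFT handles about $h/2$ levels. We then consider plain truncation, together with arbitrary data-dependent selection within each input separately. With one layer of multiplications, the saving is at most $O(h\log^2k)$ (Theorem~\ref{thm:sep}).

We then ask how much of the factor $h$ a fixed program can attain. Applying the FFT to short blocks saves $\sqrt h$, and this is optimal among bilinear programs whose multiplications have operands of equal size (Theorem~\ref{thm:bal}). It is not optimal in general: unequal operands save a factor $\Omega(h^{0.502})$ for $h\le k$ (Theorem~\ref{thm:upper}).

\section{Methods}

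We first formalize the number type and two classes of algorithms that use it. We then describe three particular methods.

\subsection{Numbers with a Bounded History}

A \emph{number} is a finite formal sum
\[
z=c_1\mu_1^p+c_2\mu_2^p+\cdots,\qquad c_i\in\mathbb C\setminus\{0\},\quad \mu_1>\mu_2>\cdots>0,
\]
where $p$ is a symbol, $\mu^p\nu^p=(\mu\nu)^p$, $1^p=1$ and $0^p=0$. The $\mu_i$ are the \emph{magnitudes} of its \emph{terms}. Its leading magnitude is $\lead(z)=\mu_1=\lim_{p\to\infty}|z|^{1/p}$, with $\lead(0)=0$. Thus summands of equal magnitude are combined exactly, and the others are listed separately.

Fix $h\ge1$. The \emph{truncation} of $z$ consists of its first $h$ terms. An \emph{$h$-rounding} of $z$ is $z$ itself if $z$ has at most $h$ terms, and otherwise is any number $\tilde z$ with
\[
\lead(\tilde z-z)\le\mu_{h+1}.
\]
A rounding preserves the first $h$ terms and promises nothing about the rest. It is the analogue of the unspecified factor $1+\delta$ in floating-point error analysis. Truncation is one possible rounding.

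Each input entry is supplied as a number $c\,L[\ell]^p$ or $c\,R[r]^p$ with its own \emph{mantissa} $c\in[1,2]$. Mantissas represent variation within a level of magnitude, and do not affect $M$.

\subsection{Fixed Programs and Separated Schemes}

A \emph{convolution program} is a fixed sequence of instructions. Each adds, subtracts or multiplies two values, which may be inputs $X_\ell,Y_r$, complex constants or earlier results. Without rounding, output $m$ must be the polynomial $\sum_{\ell+r=m}X_\ell Y_r$. Multiplying by a constant counts as a linear instruction, and only the remaining products are called \emph{multiplications}. The \emph{degree} of a program is the largest degree of any of its values. A program is \emph{bilinear} if it forms linear combinations of the $X_\ell$ and of the $Y_r$, multiplies the former by the latter, and forms linear combinations of the products.

An \emph{$h$-rounded evaluation} replaces the result of each instruction by an $h$-rounding of it, and \emph{reports} the leading magnitude of each output. A program is \emph{$h$-correct} if every such evaluation, on every input, reports $M$.

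The second class allows dependence on the data. A \emph{separated scheme} with $N$ multiplications has three stages:
\begin{enumerate}
\item From $L$ alone it forms numbers $U_1,\ldots,U_N$, each with at most $h$ terms, whose magnitudes are entries of $L$. It forms $V_1,\ldots,V_N$ from $R$ in the same way.
\item It computes the truncation of each product $U_jV_j$.
\item At each index it reports either $0$ or a magnitude occurring in one of these truncations.
\end{enumerate}
The rules used in the first and third stages are arbitrary, cost nothing, and may share random bits. The third stage may inspect both inputs. Every bilinear program evaluated with truncation is a separated scheme, because linear instructions create no new magnitudes. A scheme may also sort each vector, or split it according to the sizes of its entries.

\subsection{Single-FFT Method}

If all entries lie among $W$ consecutive powers of some $\gamma<1$, then every value in an FFT convolution has at most $2W-1$ terms. For $W\le(h+1)/2$, one FFT convolution therefore reports $M$ exactly.

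At the other extreme, suppose that the $k^2$ products $L[\ell]R[r]$ are positive and distinct, and that we truncate. In a forward radix-2 transform, every addition combines disjoint sets of inputs, so every frequency retains the same $h$ largest entries. All pointwise products then retain the same $h$ magnitudes, and at most $h$ outputs are correct.

\subsection{Blocked FFT Method}\label{sec:block}

Suppose a subprogram convolves two blocks of length $B\le k$ using $T$ instructions, and that each of its values is a polynomial with at most $h$ monomials. Rounding never changes such values. We apply the subprogram to all $\lceil k/B\rceil^2$ pairs of blocks and add the results at each index.

These last additions may be rounded. But every nonzero summand has a positive leading coefficient, so leading terms never cancel, and rounding preserves them. The program is therefore $h$-correct, and its number of instructions is
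\begin{equation}\label{eq:block}
O\bigl((k/B)^2(T+B)\bigr).
\end{equation}
The values in an FFT convolution have up to $B^2$ monomials, which allows $B=\lfloor\sqrt h\rfloor$. For $h\le k^2$ this gives $O(k^2/\sqrt h)$ multiplications.

\subsection{Unbalanced Recursive Method}\label{sec:rec}

The third method convolves blocks of length $B$ with only $O(B)$ monomials per value. It subtracts the all-ones matrix from a Fourier matrix to make it sparser, and pays for the difference with products whose operands have unequal sizes. Writing a matrix as low rank plus sparse, and analyzing the recursion with a potential based on support sizes, are ideas from depth-two linear circuits \citep{JSe,Alman,AGP,AL}.

Put $d=13$ and $K=8^d=2^{39}$. For $n$ a power of $8$, a \emph{cyclic problem} of volume $s=n^d$ asks for a product $PQ$ of polynomials in $x=(x_1,\ldots,x_d)$, modulo all $x_i^n-1$. The coefficients of $P$ are linear forms in the $X_\ell$ with at most $a$ monomials each. Those of $Q$ are linear forms in the $Y_r$ with at most $b$ monomials each. Every coefficient of the answer has at most $abs$ monomials, and we call $abs$ the \emph{load}. There are two ways to reduce to volume $s/K$. Below, $n'=n/8$, and $v,v'$ range over $\{0,\ldots,7\}^d$.

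\paragraph{Splitting.} Write $P=\sum_vx^vP_v(x_1^8,\ldots,x_d^8)$, and likewise for $Q$. The $K^2$ products $P_vQ_{v'}$ are cyclic problems with the same parameters $(a,b)$. Each coefficient of $PQ$ is a sum of $K$ of their coefficients.

\paragraph{Mixing.} Write instead $P=\sum_vx^{n'v}P_v(x)$, where $P_v$ has degree less than $n'$ in each variable, and likewise for $Q$. For a $d$-tuple $\omega$ of eighth roots of unity, let $I_\omega$ be the ideal generated by the $x_i^{n'}-\omega_i$. The residue of $P$ modulo $I_\omega$ is $P^\omega=\sum_v\omega^vP_v$. Inverse Fourier transforms of size $K$ recover $PQ$ from the residues $P^\omega Q^\omega\bmod I_\omega$.

Let $\bar P=\sum_vP_v$ and $\bar Q=\sum_vQ_v$. Expanding shows that
\begin{equation}\label{eq:mix}
P^\omega Q^\omega=(P^\omega-\bar P)(Q^\omega-\bar Q)+\sum_v\omega^v\,\bar PQ_v+\sum_v(\omega^v-1)\,P_v\bar Q .
\end{equation}
The first product on the right is needed only modulo $I_\omega$. The map $v\mapsto\omega^v$ is a homomorphism on $(\mathbb Z/8)^d$ with at most eight values, so its kernel has at least $K/8$ elements. Hence $P^\omega-\bar P$ involves at most $7K/8$ of the $P_v$, and similarly for $Q$.

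The $2K$ products $\bar PQ_v$ and $P_v\bar Q$ are shared by all $\omega$, so we compute them without reduction. They have degree less than $2n'$ in each variable. Each is therefore recovered from its residues modulo the $2^d$ ideals $I_\omega$ with $\omega\in\{\pm1\}^d$.

A product modulo $I_\omega$ becomes a cyclic problem when each $x_i$ is rescaled by an $n'$-th root of $\omega_i$, which only multiplies coefficients by constants. Mixing thus produces
\begin{itemize}
\item $K$ subproblems with parameters $(7Ka/8,\,7Kb/8)$, and
\item $2^{d+1}K$ subproblems with parameters $(Ka,b)$ or $(a,Kb)$.
\end{itemize}
\textbf{Algorithm~\ref{alg}} chooses between the two reductions so that the load stays nearly constant.

\begin{algorithm}
\caption{\textbf{Unbalanced cyclic convolution.} The first call has $a=b=1$ and volume $s=s_0$. No branch depends on the data, so the recursion describes a fixed bilinear program.}\label{alg}
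\begin{algorithmic}[1]
\Procedure{cyclic}{$P,Q,a,b,s$}
\If{$s=1$}
\State \Return the single product $PQ$
\ElsIf{$abs<Ks_0$}
\State form the subproblems by mixing
\Else
\State form the subproblems by splitting
\EndIf
\State solve each subproblem with \textsc{cyclic}
\State \Return the recombined product
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Results}

We derive the lower bound for fixed programs and then the one for separated schemes. We finish by comparing the blocked FFT with the unbalanced method.

\subsection{Error and Runtime Analysis of Fixed Programs}\label{sec:fixed}

Consider a convolution program with $k\ge2$, degree $D$ and $N$ multiplications. Set $X_0=Y_0=1$, and call the other inputs \emph{variables}. They will have magnitudes in $(0,1)$, so both vectors have maximum $1$, as in \citet{PS}. We use only the outputs $m\ge k$, which do not involve index $0$.

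\subsubsection{Sensitivity of an Output to a Multiplication}

Let $u_j$ and $v_j$ be the operands of multiplication $j$, as polynomials in the variables. Write $g^{(i)}$ for the homogeneous part of degree $i$ of a polynomial $g$. Add a new indeterminate $\varepsilon_j$ to the result of each multiplication $j$. For any value $g$, let $w_j(g)$ be the coefficient of the monomial $\varepsilon_j$ in the perturbed version of $g$. We claim that
\[
g^{(2)}=\sum_jw_j(g)\,u_j^{(1)}v_j^{(1)} .
\]
Both sides vanish for inputs and constants, and linear instructions preserve the equality. For the result $g=u_iv_i$ of multiplication $i$, it follows by induction from
\begin{align*}
g^{(2)}&=u_i^{(0)}v_i^{(2)}+v_i^{(0)}u_i^{(2)}+u_i^{(1)}v_i^{(1)},\\
w_j(g)&=u_i^{(0)}w_j(v_i)+v_i^{(0)}w_j(u_i)+\mathbf 1[i=j].
\end{align*}
This is the homogenization of \citet{Strassen}, with its coefficients identified as sensitivities. Writing $w_{mj}$ for the coefficient belonging to output $m\ge k$, we obtain
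\begin{equation}\label{eq:sens}
\sum_{\ell+r=m}X_\ell Y_r=\sum_jw_{mj}\,u_j^{(1)}v_j^{(1)} .
\end{equation}

Suppose that for all $m$ in a set $G$, only multiplications from a set $J$ contribute nonzero summands to \eqref{eq:sens}. Fix $\ell$ and differentiate with respect to $X_\ell$. The linearly independent variables $Y_r$ with $\ell+r\in G$ then lie in the span of the derivatives of the products $u_j^{(1)}v_j^{(1)}$, $j\in J$. So at least that many of these products involve $X_\ell$. Summing over $\ell$ gives
\begin{equation}\label{eq:count}
\#\{(\ell,r):\ell+r\in G\}\le\sum_{j\in J}\#\{\ell: X_\ell\text{ occurs in }u_j^{(1)}v_j^{(1)}\}.
\end{equation}

\subsubsection{Simultaneous Rounding Errors}

Fix an input. Call multiplication $j$ \emph{crowded} if its exact result has more than $h$ terms, and then let $\nu_j$ be the $(h+1)$-st magnitude of that result. Put $\varepsilon_j=e_j\nu_j^p$ for crowded $j$ and $\varepsilon_j=0$ otherwise. Every coefficient of every perturbed value is now a polynomial in the complex parameters $e=(e_j)$. Two families of these polynomials matter.

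First, let $j$ be crowded, and consider its perturbed result before $\varepsilon_j$ is added. The coefficients at the first $h+1$ exact magnitudes are nonzero at $e=0$. Whenever they are all nonzero, adding $e_j\nu_j^p$ is an $h$-rounding. Leaving any other result unchanged is also an $h$-rounding.

Second, let $j$ be crowded with $w_{mj}\ne0$, and consider the coefficient of $\nu_j^p$ in output $m$. It contains the monomial $e_j$ with coefficient exactly $w_{mj}$, because $\varepsilon_j$ times a nonconstant monomial in the variables has magnitude below $\nu_j$.

These are finitely many nonzero polynomials, so some $e$ avoids all their zeros. This proves the following.

\begin{lemma}\label{lem:round}
For any input with $X_0=Y_0=1$ and all other magnitudes in $(0,1)$, there is a single $h$-rounded evaluation in which each output $m\ge k$ is reported to be at least $\nu_j$ for every crowded $j$ with $w_{mj}\ne0$.
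\end{lemma}

\subsubsection{Outputs that Depend on Wide Multiplications}

Put $t=16(h+12)$, and suppose that $N\le k(k-1)/(8t)$. Call multiplication $j$ \emph{wide} if $u_j^{(1)}$ and $v_j^{(1)}$ are both nonzero and one of them contains more than $t$ of the $X_\ell$. Call an output $m\ge k$ \emph{exposed} if $w_{mj}\ne0$ for some wide $j$.

There are $k(k-1)/2$ pairs $(\ell,r)$ with $\ell+r\ge k$. By \eqref{eq:count}, at most $2tN\le k(k-1)/4$ of them belong to outputs that are not exposed. Each output $m\ge k$ has at most $k-1$ pairs. Hence at least $k/4$ outputs are exposed.

\subsubsection{Inputs that are Hard at Many Indices}

Fix $0<\gamma<1$ and $0<\eta<\gamma^{2hD}$. Draw $\alpha,\sigma,\sigma'$ independently and uniformly from $\mathbb R/\mathbb Z$. Declare $X_\ell$ \emph{high} if $\ell\alpha+\sigma\in[0,\frac14)$, and $Y_r$ \emph{high} if $r\alpha+\sigma'\in[0,\frac14)$. A high variable $Z$ receives magnitude $\gamma^{a_Z}$, where the $a_Z$ are independent and uniform on $\{1,\ldots,2h\}$. Every other variable receives magnitude $\eta$.

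The mantissas of the variables are independent and uniform on $[1,2]$. Almost surely, every magnitude attained by a monomial of $u_jv_j$ then occurs in the exact result of multiplication $j$, because its coefficient is a nonzero polynomial in the mantissas.

Call $m\ge k$ \emph{small} if $m\alpha+\sigma+\sigma'\in[\frac12,1)$. No two high variables $X_\ell,Y_r$ have $\ell+r=m$ in that case, and so $M[m]\le\eta$.

Fix an exposed $m$ and a wide $j$ with $w_{mj}\ne0$. Name the operands so that $u_j^{(1)}$ contains more than $t$ of the $X_\ell$. Choose a variable $Z$ occurring in $v_j^{(1)}$, and let $S$ be the set of the $X_\ell\ne Z$ occurring in $u_j^{(1)}$. Then $|S|\ge t$.

For $X\in S$, set all variables except $X$ and $Z$ to zero. Both $u_j$ and $v_j$ remain nonzero, and $u_j$ has positive degree in $X$. Therefore $u_jv_j$ contains a monomial
\begin{equation}\label{eq:mono}
X^{i}Z^{i'},\qquad i\ge1,\quad i+i'\le D.
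\end{equation}
Fix one such monomial for each $X\in S$.

The phase that defines whether $Z$ is high involves only one of $\sigma$ and $\sigma'$, so it is independent of the phase of $m$. Thus $Z$ is high and $m$ is small with probability $1/8$. The members of $S$ are high pairwise independently, each with probability $1/4$. By Chebyshev's inequality, the probability that at most $|S|/8$ of them are high is at most
\[
\frac{3|S|/16}{(|S|/8)^2}=\frac{12}{|S|}\le\frac1{16}.
\]
So with probability at least $1/16$, the output $m$ is small, $Z$ is high, and at least $2h+1$ members of $S$ are high.

Condition on such phases and on $a_Z$, and reveal $a_X$ for $2h+1$ high members of $S$ in turn. The magnitude of \eqref{eq:mono} is an injective function of $a_X$. As long as at most $h$ magnitudes have appeared, the next one is therefore new with probability at least $1/2$. Comparing with $2h+1$ fair coin tosses, at least $h+1$ magnitudes appear with probability at least $1/2$. All of them are at least $\gamma^{2hD}$.

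Altogether, with probability at least $1/32$, we have $M[m]\le\eta$ while $j$ is crowded with $\nu_j\ge\gamma^{2hD}$.

\subsubsection{Worst-case Error and Runtime}

The expected number of exposed outputs for which this happens is at least $k/128$. Fixing an input that attains the expectation and applying Lemma~\ref{lem:round} gives our first bound.

\begin{theorem}\label{thm:fixed}
Let $k\ge2$, and let a convolution program of degree $D$ have at most
\[
\frac{k(k-1)}{128\,(h+12)}
\]
multiplications. Let $0<\gamma<1$ and $0<\eta<\gamma^{2hD}$. Then there are vectors $L,R$ with maximum $1$ and entries in $\{1,\gamma,\ldots,\gamma^{2h},\eta\}$, a choice of mantissas, and an $h$-rounded evaluation such that at least $k/128$ indices have $M[m]\le\eta$ but are reported to be at least $\gamma^{2hD}$. In particular, every $h$-correct program has $\Omega(k^2/h)$ multiplications.
\end{theorem}

Taking $\gamma$ near $1$ and $\eta$ near $0$ makes the absolute errors arbitrarily close to $1$. Recomputing the affected indices directly costs $\Omega(k^2)$ steps, since different indices $m\ge k$ have different numbers of pairs.

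For a bilinear program we may instead take $\eta=\gamma^{4h+1}$, so that all entries lie among $4h+2$ consecutive powers of $\gamma$. The cost of a bilinear program thus rises from $O(k\log k)$ to $\Omega(k^2/h)$ as the number of levels grows from $(h+1)/2$ to $4h+2$.

\subsection{Error and Runtime Analysis of Separated Schemes}

The preceding argument chose the rounding errors and assumed a fixed program, so it does not apply to separated schemes. We instead hide one maximizing pair among many candidates, using a sparse version of the unique-intersection distribution for set disjointness \citep{Razborov}. The two inputs are then correlated, and a scheme can use that correlation to coordinate its choices. We limit this with a hypercontractive inequality \citep{AG}, in the spirit of lower bounds for hashing-based search \citep{MNP,Dubiner}.

\subsubsection{A Correlation Inequality}

Let $0<\rho\le1/8$ and $\theta=1-3\rho$. An \emph{exclusive pair} is a pair of bits $(\xi,\zeta)$ equal to $(1,0)$ or $(0,1)$ with probability $\rho$ each, and to $(0,0)$ otherwise. We show that for nonnegative functions $f$ and $g$,
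\begin{equation}\label{eq:hyper}
\E[f(\xi)g(\zeta)]\le\bigl(\E f(\xi)^{1/\theta}\bigr)^\theta\bigl(\E g(\zeta)^{1/\theta}\bigr)^\theta .
\end{equation}
We may assume $\E f=\E g=1$. Put $x=\rho f(1)$ and $y=\rho g(1)$, both in $[0,1]$. Since $\xi$ and $\zeta$ have covariance $-\rho^2$, the left side equals
\[
1-\frac{(x-\rho)(y-\rho)}{(1-\rho)^2}.
\]
Let $\phi(x)=\E[f\ln f]=x\ln\frac x\rho+(1-x)\ln\frac{1-x}{1-\rho}$. Jensen's inequality, applied with density $f$, gives $\E f^{1/\theta}\ge\exp((1/\theta-1)\phi(x))$. So the right side of \eqref{eq:hyper} is at least $\exp(3\rho(\phi(x)+\phi(y)))$, which is at least $1$. This settles the case $(x-\rho)(y-\rho)\ge0$.

Otherwise, by symmetry, $x=\rho+\delta$ and $y=\rho-\delta'$ with $\delta>0$ and $0<\delta'\le\rho$. We have $\phi(\rho)=\phi'(\rho)=0$ and $\phi''(z)\ge1/z$. Taylor's theorem and the Cauchy--Schwarz inequality give
\[
\phi(x)+\phi(y)\ge\frac{\delta^2}{2(\rho+\delta)}+\frac{\delta'^2}{2\rho}\ge\frac{(\delta+\delta')^2}{2(2\rho+\delta)}\ge\frac{\delta\delta'}{2\rho},
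\]
where the last step uses $\rho(\delta+\delta')^2\ge\delta^2\delta'+2\rho\delta\delta'$. The right side of \eqref{eq:hyper} is thus at least $1+\frac32\delta\delta'$. Since $(1-\rho)^{-2}<\frac32$, this proves \eqref{eq:hyper}.

The inequality extends to vectors of independent exclusive pairs by induction. Apply it to the last pair with the others held fixed, and then apply the induction hypothesis to the resulting $1/\theta$-norms. Taking indicator functions gives the form we need.

\begin{lemma}\label{lem:hyper}
If the pairs $(\xi_i,\zeta_i)$ are independent and exclusive, then for all sets $\mathcal A,\mathcal B$,
\[
\Pr(\xi\in\mathcal A,\ \zeta\in\mathcal B)\le\bigl(\Pr(\xi\in\mathcal A)\Pr(\zeta\in\mathcal B)\bigr)^\theta.
\]
\end{lemma}

\subsubsection{Inputs with a Hidden Maximum}

Let $k\ge6$, $h\le k$ and $0<\gamma<1$. Put $n=\lfloor k/2\rfloor$, $\rho=2/(9\ln k)\le1/8$ and $H=\{k-n,\ldots,k-1\}$. Bit vectors $\xi,\zeta$ indexed by $H$ define the inputs
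\[
L[0]=R[0]=1,\qquad L[\ell]=\xi_\ell\gamma^{\ell},\qquad R[r]=\zeta_r\gamma^{kr}\qquad(\ell,r\in H).
\]
All other entries are zero, and all mantissas are $1$.

Choose $\ell^*,r^*\in H$ independently and uniformly, and set $m=\ell^*+r^*$. Match each $\ell\in H$ to the unique $r\in H$ with $\ell+r\equiv m\pmod n$. Set $\xi_{\ell^*}=\zeta_{r^*}=1$, and let the other matched pairs $(\xi_\ell,\zeta_r)$ be independent and exclusive.

Since $m\ge k$, the only nonzero product at index $m$ is $M[m]=\gamma^{\ell^*+kr^*}$. Any two nonzero products $L[\ell]R[r]$ differ by a factor of at least $1/\gamma$. A scheme can therefore report a value in $(\gamma M[m],M[m]/\gamma)$ only if this very product survives one of its truncations.

\subsubsection{Probability that the Maximum Survives}

Fix the random bits of the scheme and one multiplication $UV$. The terms of $UV$ do not merge, and they are ordered first by $r$ and then by $\ell$. Suppose $U$ has $i$ terms and the hidden product survives. Then $\gamma^{\ell^*}$ is a magnitude of $U$, and $\gamma^{kr^*}$ is among the first $\lceil h/i\rceil\le2h/i$ magnitudes of $V$.

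Let $\mathcal A_{\ell i}$ be the set of $\xi$ for which $U$ has exactly $i$ terms, one of magnitude $\gamma^\ell$. Let $\mathcal B_{ri}$ be the set of $\zeta$ for which $\gamma^{kr}$ is among the first $\lceil h/i\rceil$ magnitudes of $V$. Write $\Pr_0$ for the law of independent bits of mean $\rho$, and define
\[
\pi_i=\Pr\nolimits_0(U\text{ has }i\text{ terms}),\quad A_{\ell i}=\Pr\nolimits_0(\mathcal A_{\ell i}\mid\xi_\ell=1),\quad B_{ri}=\Pr\nolimits_0(\mathcal B_{ri}\mid\zeta_r=1).
\]
Each conditioning event has probability $\rho$, so counting terms gives
\[
\sum_\ell A_{\ell i}\le\frac{i\pi_i}\rho,\qquad\sum_rB_{ri}\le\frac{2h}{i\rho}.
\]

Condition on $(\ell^*,r^*)=(\ell,r)$ and apply Lemma~\ref{lem:hyper} to the other $n-1$ matched pairs. Then use the concavity bound $\sum_{j=1}^qz_j^\theta\le q^{3\rho}(\sum_jz_j)^\theta$ on the sums over $\ell$, $r$ and $i$. The probability that the hidden product survives in $UV$ is at most
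\begin{align*}
\frac1{n^2}\sum_{i=1}^h\sum_{\ell,r\in H}(A_{\ell i}B_{ri})^\theta
&\le\frac{n^{6\rho}}{n^2}\sum_{i=1}^h\Bigl(\frac{2h\pi_i}{\rho^2}\Bigr)^\theta\\
&\le\frac{n^{6\rho}h^{3\rho}}{n^2}\cdot\frac{2h}{\rho^2}
\le\frac{300\,h\ln^2k}{n^2}.
\end{align*}
The last step uses $n^{6\rho}h^{3\rho}\le k^{9\rho}=\mathrm e^2$ and $81\mathrm e^2/2<300$.

\subsubsection{Worst-case Error and Runtime}

We sum over the $N$ multiplications, average over the random bits, and fix an input that does no better than the average.

\begin{theorem}\label{thm:sep}
Let $k\ge6$, $1\le h\le k$ and $0<\gamma<1$. For every separated scheme with $N$ multiplications, there are vectors $L,R$ with maximum $1$ and an index with $M[m]>0$ such that the value reported at $m$ lies in $(\gamma M[m],M[m]/\gamma)$ with probability at most
\[
\frac{300\,Nh\ln^2k}{\lfloor k/2\rfloor^2}.
\]
Hence approximating each index within any fixed factor, with constant probability on every input, requires $\Omega(k^2/(h\log^2k))$ multiplications.
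\end{theorem}

Conversely, a separated scheme can multiply each block of $h$ entries of $L$ by each single entry of $R$. This uses $k\lceil k/h\rceil$ multiplications and retains every product, so Theorem~\ref{thm:sep} is tight up to a factor $O(\log^2k)$.

\subsection{Comparison of the Blocked FFT and Unbalanced Methods}

\subsubsection{Runtime of Balanced Programs}

Call a bilinear program \emph{balanced} if the two operands of each multiplication involve equally many inputs. The FFT, Karatsuba and Toom--Cook methods on blocks of equal length are balanced, because they apply the same linear map to both blocks.

Consider an $h$-correct balanced program, in the notation of Section~\ref{sec:fixed}. Suppose that $w_{mj}\ne0$ for some $m\ge k$, and that each operand of $j$ involves $a$ inputs. Put $a'=\lfloor(a-1)/2\rfloor$. Select $a'$ variables $X_\ell$ from one operand. The other contains at least $a-1$ variables, so we can select $a'$ variables $Y_r$ from it such that no selected $\ell$ and $r$ sum to $m$.

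Give the selected variables magnitudes in $(\frac12,1)$ and the other variables magnitudes in $(0,\frac14)$, with logarithms linearly independent over $\mathbb Q$. Then $M[m]<\frac14$, while multiplication $j$ has at least $a'^2$ terms of magnitude above $\frac14$. Lemma~\ref{lem:round} forces $a'^2\le h$, and so $a\le2\sqrt h+2$. Applying \eqref{eq:count} to all outputs $m\ge k$ shows that the blocked FFT has the optimal order of multiplications in this class.

\begin{theorem}\label{thm:bal}
Every $h$-correct balanced bilinear program has at least $k(k-1)/(4\sqrt h+4)$ multiplications.
\end{theorem}

\subsubsection{History Needed by the Unbalanced Method}

In Algorithm~\ref{alg}, splitting divides the load by $K$, and mixing multiplies it by either $1$ or $(7/8)^2K$. The first load is $s_0$, and we mix exactly when the load is below $Ks_0$. By induction, every call satisfies
\begin{equation}\label{eq:load}
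s_0\le abs\le K^2s_0.
\end{equation}
Since $K$ and $d$ are constants, a call with $s>1$ performs $O(s)$ linear instructions of its own. Each of their results is a combination of $O(1)$ coefficients of $P$, of $Q$, or of the answers to the subproblems. By \eqref{eq:load}, every value in the program has $O(s_0)$ monomials.

\subsubsection{Runtime of the Unbalanced Method}

Let $\kappa=0.502$, and give each call the potential $s^2(ab)^\kappa$. Splitting preserves the total potential. Mixing multiplies it by
\begin{align*}
\frac{K\,(7K/8)^{2\kappa}+2^{d+1}K\cdot K^\kappa}{K^2}
&=\Bigl(\frac78\Bigr)^{1.004}2^{0.156}+2^{-5.422}\\
&<0.975+0.024<1.
\end{align*}
The first call has potential $s_0^2$. By \eqref{eq:load}, each call with $s=1$ has potential at least $s_0^\kappa$. There are therefore at most $s_0^{1.498}$ multiplications.

Under either reduction, the volumes of the subproblems sum to at least $2s$. The total volume of all calls is thus at most twice the number of calls with $s=1$. Hence the whole program has $O(s_0^{1.498})$ instructions.

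To convolve two blocks of length $B=(n/2)^d$, where $n\ge8$ is a power of $8$, write each index as $d$ digits in base $n/2$. Use these digits as the exponents of $x_1,\ldots,x_d$. Sums of two digits are below $n$, so the cyclic product of volume $s_0=2^dB$ has no wraparound. Substituting $x_i=z^{(n/2)^{i-1}}$ recovers the convolution with $O(B)$ further additions, whose results have at most $B$ monomials.

We now have a subprogram with $O(B^{1.498})$ instructions and at most $CB$ monomials per value, for an absolute constant $C\ge1$. Choose the largest available $B$ with $CB\le h$. Consecutive choices differ by the factor $K$, so $B=\Theta(h)$. If no choice is available, then $h=O(1)$ and the direct quadratic program suffices. Substituting into \eqref{eq:block} completes the analysis.

\begin{theorem}\label{thm:upper}
For all $1\le h\le k$, there is an $h$-correct bilinear convolution program with $O(k^2/h^{0.502})$ instructions.
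\end{theorem}

\section{Discussion}

In both models, a constant or polylogarithmic history leaves the number of multiplications quadratic up to polylogarithmic factors. If each instruction is charged $h$ steps, Theorem~\ref{thm:fixed} gives a cost of $\Omega(k^2)$ for every $h$, which the direct method already achieves with $h=1$. For $h\le k^{1-\Omega(1)}$, a near-linear bilinear program can tolerate worst-case rounding only if its history is proportional to the number of consecutive levels it must handle. It gains only a constant factor from listing the occupied levels instead of storing them all.

\subsection{Scope of the Lower Bounds}

Neither theorem is a lower bound for arbitrary max-convolution algorithms. Theorem~\ref{thm:fixed} permits any number of layers of multiplications, but excludes division and branching, and requires correctness under every rounding. Theorem~\ref{thm:sep} permits branching and uses plain truncation, but has one layer of multiplications and keeps the inputs apart until then. Some such separation is necessary when selection is free: a rule that saw both inputs could multiply just the $2k-1$ maximizing pairs.

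The theorems also leave room for approximation by first rounding the inputs to few levels. A moderate finite $p$ has a similar effect, so there is no conflict with the piecewise method of \citet{PS}.

\subsection{Remaining Gaps}

Theorem~\ref{thm:upper} is asymptotic. Its constants are far too large for practical use, and it relies on exact cancellation of coefficients. It shows that the bound of Theorem~\ref{thm:bal} fails for general programs. For $h\le k$, the best saving in multiplications for a fixed program lies between the orders $h^{0.502}$ and $h$, and we have not determined its exponent. We also do not know whether the factor $\log^2k$ in Theorem~\ref{thm:sep} reflects a real advantage of data-dependent selection.

\end{document}
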